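# Steering the arms of a bandit: Superprocesses are hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that shares its time among independent Markov decision processes, called arms. At each step it takes an action in one arm, and the other arms stay frozen. This model is known as the *bandit superprocess*. With a single action per state, it is solved by the Gittins index. With several actions, constant-factor approximations are known, as well as approximation schemes for special cases. We show that the general problem has no approximation scheme unless P = PSPACE: for some absolute constant $\varepsilon>0$, approximating the optimal value within a factor $1-\varepsilon$ is PSPACE-hard, even for acyclic arms with rewards in a fixed finite set. As a consequence, no efficient learner has polynomially sublinear regret against a $1-\varepsilon$ fraction of the optimum, unless PSPACE = BPP. We also prove that the optimistic policy of UCRL2 is NP-hard to compute on ordinary Markovian bandits, as conjectured by Gast, Gaujal, and Khun.

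## 1 Introduction

We study an agent that controls $n$ independent Markov decision processes (MDPs) but can advance only one of them at a time. Its goal is to maximize the discounted sum of rewards. The joint state space is exponential in $n$, and the question is whether independence makes planning tractable. When every arm is a Markov chain, it does: an optimal policy plays the arm of largest index, and indices are computed arm by arm (Gittins, 1979). When the arms have actions, the model is called a *bandit superprocess* (Nash, 1973; Whittle, 1980). An index rule is then optimal under a restrictive condition (Whittle, 1980; Glazebrook, 1982). Without that condition, one has upper bounds on the value (Brown and Smith, 2013) and branch-and-bound methods with no polynomial guarantee (Hadfield-Menell and Russell, 2015).

The undiscounted version appears in *search theory* as Markov search, an extension of Pandora's box (Weitzman, 1979; see the survey of Scully and Terenin, 2025). It admits constant-factor approximations (Bowers et al., 2025; Chawla et al., 2025). Its best-understood case with actions is Pandora's box with nonobligatory inspection (Doval, 2018). That case is NP-hard to solve exactly (Fu et al., 2023), but it has a polynomial-time approximation scheme, or PTAS (Fu et al., 2023; Beyhaghi and Cai, 2023). To our knowledge, it was open whether general superprocesses have a PTAS, and no hardness of constant-factor approximation was known.

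A similar question arises in *reinforcement learning*, even when the arms have no actions. An optimistic learner such as UCRL2 (Jaksch et al., 2010) chooses transitions from a confidence set, and this choice behaves like an action. Gast et al. (2022) showed by example that such optimism cannot be carried out arm by arm. They conjectured that no efficient algorithm computes the optimistic policy.

**Motivation.** Superprocesses are a basic model of multitasking. In model selection, for example, each candidate is a training run with its own decisions, and only the best result is kept. An agent that pursues several independent attempts at one task is in the same position. Whether one attempt should take a risk depends on how the others are doing. We ask how much computation this coordination requires.

**Related settings.** Restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), but their arms move while unplayed. Online stochastic matching is PSPACE-hard to approximate within a constant (Papadimitriou et al., 2021). We start from the same satisfiability problem as that work. There, a matching constraint ties variables to clauses. In our setting the arms interact only through the maximum of their final rewards.

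**Our contributions.** Our main result is that superprocesses are PSPACE-hard to approximate within some constant factor (Theorem 1). The same holds for Markov search with a single selection and no costs. The obstacle is that a maximum, observed to constant accuracy, distinguishes only a constant number of outcomes. We show that two arms can nevertheless be rewarded by a constant amount for agreeing on an arbitrarily long message. For this we turn the maximum into a quadratic scoring rule (Brier, 1950), and we shorten messages with the iterated fingerprints of interactive authentication (Gemmell and Naor, 1993; Naor et al., 2006). We deduce a computational lower bound for learning (Theorem 2). By a separate reduction, we prove the conjecture of Gast et al. (Theorem 3).

## 2 Background

We write $[n]\triangleq\{1,\dots,n\}$. An *arm* is a finite MDP with an initial state and rewards in $[0,1]$. A *superprocess* is a list of arms together with a discount factor $\beta\in(0,1)$. All parameters are rational and listed explicitly. We put $\eta\triangleq1-\beta$. The *size* of an instance is the length of its description plus the horizon $1/\eta$. A *Markovian bandit* is a superprocess with one action per state.

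At each step $t\ge0$, a policy $\pi$ selects an arm and one of its actions, using the whole history and possibly its own randomness. It receives a reward $r_t$, and only the selected arm changes state. We normalize values to lie in $[0,1]$:
$$V(\pi)\triangleq\eta\,\mathbb E\sum_{t\ge0}\beta^tr_t,\qquad V^\star\triangleq\sup_\pi V(\pi).$$

### 2.1 Protocol

In the *offline* problem, the agent is given the instance. In the *online* problem, it does not know the rewards or transitions and plays $K$ episodes. Each episode starts from the initial states and ends after each step with probability $\eta$. Let $G_k$ be $\eta$ times the total reward of episode $k$, so that $\mathbb EG_k\le V^\star$. The *$\alpha$-regret* is
$$R_K^\alpha\triangleq\alpha KV^\star-\sum_{k=1}^K\mathbb EG_k.$$
An agent is *efficient* if its computation per step is polynomial in the size and in $K$.

**Example 1.** The best action in one arm can depend on the state of another. Let $\beta$ be close to 1, and let the first arm pay $x$ forever. The second arm offers an irrevocable choice between paying $1/2$ forever and a fair lottery between paying $0$ or $4/5$ forever. If $x=0$, the safe action is worth about $0.5$ and the lottery about $0.4$. If $x=1/2$, they are worth about $0.5$ and $0.65$.

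## 3 Offline planning

In this section we first remove discounting from the problem, and then build the hard instances.

### 3.1 Objective design

In a *prize instance*, each arm is acyclic apart from its absorbing terminal states. Nonterminal states pay nothing. A terminal state pays a fixed *prize* whenever it is played. A *schedule* is a policy that plays nonterminal arms until all arms are terminal. Let $W^\star$ be the largest expected value of the maximum prize over all schedules. This is the value of Markov search with one selection and zero costs.

**Proposition 1.** *A prize instance with $D$ states in total satisfies $\beta^DW^\star\le V^\star\le W^\star$.*

The proof is in Appendix B. We may thus work with $W^\star$ and choose $\beta$ at the end.

### 3.2 Construction and guarantees

A *stochastic formula* is a CNF formula whose variables are ordered, each marked *chosen* or *random*. The variables are set in order. A strategy sets each chosen variable after seeing the earlier values, and a fair coin sets each random variable.

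**Fact 1** (Condon et al., 1997). *There is a rational $\delta\in(0,1)$ for which it is PSPACE-hard to distinguish the following cases, given a stochastic formula with $N$ clauses.*

- *Yes: some strategy satisfies all clauses with probability one.*
- *No: every strategy satisfies at most $(1-\delta)N$ clauses in expectation.*

Let $q$ be the smallest power of two with $q\ge32/\delta$, and define the absolute constants
$$\gamma\triangleq\frac1{2(48q^2)^2},\qquad c\triangleq\frac{\gamma\delta}4.$$
Take a stochastic formula with at most $w$ literals per clause, and let $L\triangleq\lceil4w/\delta\rceil$. A *message* is an element of $\mathcal U\triangleq([N]\times[L])\cup\{\bot\}$. We build one *formula arm* and $N$ *clause arms*. Each has three consecutive stages.

**Stage 1: Search.** The formula arm sets the variables in order, using an action for a chosen variable and a fair coin for a random one. After setting a variable, it runs through the clauses satisfied by that value. For each such clause $i$, it draws a uniform label $\ell\in[L]$, and we say that it *offers* $(i,\ell)$. An action then either continues or ends the stage with message $(i,\ell)$. If the arm passes all the variables, it ends the stage with message $\bot$.

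The first action of clause arm $i$ is the choice of a label $\ell\in[L]$. With probability $1-c/N$, the arm then terminates with prize $0$. Otherwise it is *alive*, and it ends the stage with message $(i,\ell)$.

**Stage 2: Fingerprint.** Let $J\ge1$ be the smallest integer with $q^{2^{J-1}}\ge|\mathcal U|$. For $j\in[J]$, let $\mathbb F_j$ be the field of size $q^{2^{J-j}}$. A *token* of level $0$ is a message, and a token of level $j\geq 1$ is an element of $\mathbb F_j^2$. There are at most $|\mathbb F_j|^4$ tokens of level $j-1$. We can therefore assign them distinct polynomials $P_u$ over $\mathbb F_j$, of degree at most four and with zero constant term.

The stage has $J$ rounds. In round $j$, an arm holding token $u$ obtains a *mask* $\rho\in\mathbb F_j$ in one step and a *point* $\alpha\in\mathbb F_j$ in the next. Its token becomes
$$\big(\alpha,\ \rho+P_u(\alpha)\big).$$
In the formula arm, the mask is drawn uniformly and the point is an action. In a clause arm, the mask is an action and the point is drawn uniformly.

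**Stage 3: Score.** Identify the $q^2$ tokens of level $J$ with the numbers $\kappa=1+k/q^2$, for $0\le k<q^2$. Define
$$x^+(\kappa)\triangleq\frac12+\frac\kappa{12},\qquad x^-(\kappa)\triangleq\frac12-\frac1{12\kappa}.$$
The formula arm with token $\kappa$ draws its prize $X$. It equals $x^+(\kappa)$ with probability $1/(1+\kappa^2)$, and $x^-(\kappa)$ otherwise.

A clause arm with token $\kappa'$ chooses a *forecast* $b\in\{x^+(\kappa'),x^-(\kappa')\}$. Its prize $Y$ equals $b/2$ with probability $b$, and $(1+b)/2$ otherwise.

**Theorem 1.** *There are a constant $\varepsilon>0$ and a finite set $\Pi\subset[0,1]$ with the following property. Given a threshold $\theta$ and a prize instance with $D$ states, prizes in $\Pi$, and horizon $O(D)$, it is PSPACE-hard to distinguish*
$$V^\star\ge\theta+\varepsilon\qquad\text{from}\qquad V^\star\le\theta-\varepsilon.$$
*The same holds for $W^\star$. In particular, approximating either value within a factor $1-\varepsilon$ is PSPACE-hard.*

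The proof is in Appendix A. The case that matters is when exactly one clause arm is alive. The expected maximum is then a constant minus half the mean squared error of the forecast. An exact forecast requires equal tokens. The agent can keep equal tokens equal by copying the draws of each arm into the other, but it can rarely make unequal tokens equal. It therefore needs equal messages.

The agent must commit to a label before learning whether a clause arm is alive, so it should wait until that clause is offered. Its chance of success is then the fraction of clauses it can satisfy.

### 3.3 Tightness of the hardness result

The class PSPACE cannot be enlarged in Theorem 1. Depth-first evaluation of the Bellman recursion, truncated after $O(\eta^{-1}\log(1/\varepsilon))$ steps, solves the gap problem in polynomial space. The factor also cannot be replaced by an arbitrary constant.

**Proposition 2.** *For every superprocess, a policy of value at least $V^\star/2$ can be computed in polynomial time.*

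This follows from the threshold argument for prophet inequalities (Samuel-Cahn, 1984), which Bowers et al. (2025) applied to Markov search. We include the discounted version in Appendix B for completeness.

## 4 Online learning

We now turn to unknown parameters, first for superprocesses and then for Markovian bandits.

### 4.1 Efficient agents

A superprocess is a factored MDP, so it can be learned from polynomially many samples when computation is free (Kearns and Koller, 1999). Theorem 1 limits what efficient agents can do.

**Theorem 2.** *Let $\varepsilon$ be as in Theorem 1. Suppose that for some $a>0$, an efficient agent satisfies $R_K^{1-\varepsilon}\le\mathrm{poly}(s)\,K^{1-a}$ on all superprocesses of size $s$. Then* PSPACE = BPP. *This holds even if the agent is given the parameters.*

The proof is in Appendix C.

### 4.2 Hardness of optimism

Gast et al. (2022) adapt UCRL2 to Markovian bandits under the name MB-UCRL2. From estimates $\hat r,\hat Q$ and radii $b^r,b^Q$, it forms the set $\mathbb M$ of Markovian bandits $(r,Q)$ such that, at every state $x$ of every arm,
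$$|r(x)-\hat r(x)|\le b^r(x),\qquad\|Q(x,\cdot)-\hat Q(x,\cdot)\|_1\le b^Q(x).$$
It then plays an *optimistic policy*, that is, a deterministic policy maximizing $\max_{M\in\mathbb M}V_M(\pi)$.

**Theorem 3.** *It is NP-hard to compute the first arm played by an optimistic policy. This holds with a polynomial horizon, and with the radii that MB-UCRL2 prescribes for suitable visit counts.*

The proof is in Appendix D. Theorem 1 does not apply directly, because an $\ell_1$ ball lets an arm jump to any of its states, including its best prize. We instead use chains of decreasing rewards, in which skipping ahead never helps.

Theorem 3 is a worst-case statement about the planning step. We do not claim that the hard confidence sets are likely to arise in a run. Other algorithms learn Markovian bandits efficiently (Gast et al., 2022).

## 5 Conclusion and future work

We showed that giving actions to the arms of a Markovian bandit makes it PSPACE-hard to approximate, and that optimism over transitions is NP-hard even without actions.

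Our constant $\varepsilon$ is very small, and the best ratio achievable in polynomial time remains unknown. Our arms also make many successive decisions. It would be interesting to know whether a PTAS exists when each arm makes a bounded number of them.

## A Proof of Theorem 1

We first check that the construction takes polynomial time. In Stage 1, the formula arm stores only the current variable, its value, the current clause, and a label. In round $j$ of Stage 2, an arm stores a token and possibly a mask, which takes $O(|\mathbb F_j|^5)$ states. Minimality of $J$ gives $|\mathbb F_1|\le\max\{q,|\mathcal U|^2\}$, so the fields have polynomial size and can be built by exhaustive search. The set of prizes depends only on $q$.

Fix any schedule. Draw in advance the set $A\subseteq[N]$ of alive clause arms, and reveal whether $i\in A$ when arm $i$ is first played. Write $\mathbb P_0$ for the law given $A=\emptyset$, and $\mathbb P_i$ for the law given $A=\{i\}$. Under each of these laws, every other draw has its prescribed distribution given the *past*. The past of a draw consists of the history and the action that triggers the draw.

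Under $\mathbb P_i$, let $u_j$ and $v_j$ be the level-$j$ tokens of the formula arm and of clause arm $i$. The next three lemmas treat the stages in reverse order. They hold however the schedule interleaves the arms.

### A.1 The score

Let $\nu\triangleq181/288$.

**Lemma 1.** *We have $\mathbb E_0X=1/2$. For every $i\in[N]$,*
$$\mathbb E_i\max\{X,Y\}=\nu-\tfrac12\mathbb E_i(X-b)^2\le\nu-\gamma\,\mathbb P_i(u_J\ne v_J).$$

*Proof.* Given its past, $12(X-1/2)$ equals $\kappa$ with probability $1/(1+\kappa^2)$ and $-1/\kappa$ otherwise. It has mean $0$ and variance $1$ for every $\kappa$. Hence $X$ has conditional mean $1/2$, and
$$\mathbb E_i\frac{1+X^2}2=\frac12\Big(1+\frac14+\frac1{144}\Big)=\nu.$$

Both $X$ and $b$ lie in $[1/3,2/3]$, so $b/2\le X\le(1+b)/2$. Let $I$ be the indicator of $Y=b/2$. Then
$$
\begin{aligned}
\max\{X,Y\}&=IX+(1-I)\frac{1+b}2\\
&=\frac{1+X^2}2-\frac{(X-b)^2}2+(I-b)\Big(X-\frac12\Big)-\frac{(I-b)\,b}2.
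\end{aligned}
$$
The last term has mean zero, because $I$ has conditional mean $b$. For the third term, condition on the past of the later of the two draws $X$ and $I$. One factor is then fixed and the other has mean zero. This proves the equality.

If $\kappa\ne\kappa'$, then $|\kappa-\kappa'|\ge q^{-2}$ and $|1/\kappa-1/\kappa'|\ge q^{-2}/4$. Moreover, any value of $x^+$ exceeds any value of $x^-$ by at least $1/8$. Thus $u_J\ne v_J$ implies $|X-b|\ge1/(48q^2)$, which gives the inequality. ∎

### A.2 The fingerprint

As in Naor et al. (2006), the random masks protect against running the two sides out of step.

**Lemma 2.** *For every $i\in[N]$, we have $\mathbb P_i(u_0\ne v_0,\ u_J=v_J)\le\delta/4$.*

*Proof.* On this event, some round $j$ has $u_{j-1}\ne v_{j-1}$ and $u_j=v_j$. Fix $j$. Let $\rho$ be the mask drawn by the formula arm, $\rho'$ the mask chosen in the clause arm, and $\alpha$ the point drawn by the clause arm. If $u_j=v_j$, then both arms use the point $\alpha$, and
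$$\rho+P_{u_{j-1}}(\alpha)=\rho'+P_{v_{j-1}}(\alpha).\tag{1}$$

Condition on the past of the later of the draws $\rho$ and $\alpha$. The token $u_{j-1}$ is determined before $\rho$ is drawn. Both $v_{j-1}$ and $\rho'$ are determined before $\alpha$ is drawn. So everything in (1) is fixed except the later draw. Suppose that $u_{j-1}\ne v_{j-1}$.

- If the later draw is $\rho$, exactly one of its values satisfies (1).
- If the later draw is $\alpha$, the difference of the two sides is a nonconstant polynomial of degree at most four. At most four values satisfy (1).

A union bound over the rounds gives $\sum_j4/|\mathbb F_j|\le8/q\le\delta/4$. ∎

### A.3 The search

**Lemma 3.** *In the No case, $\frac1N\sum_{i=1}^N\mathbb P_i(u_0=v_0)\le1-3\delta/4$.*

*Proof.* Let $E_i$ be the event that clause $i$ is offered before arm $i$ is first played. Until that play, the history has the same law under $\mathbb P_i$ and $\mathbb P_0$. Hence $\mathbb P_i(E_i)=\mathbb P_0(E_i)$.

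If $E_i$ fails and $u_0=v_0$, then some offer of clause $i$ drew the label already chosen in arm $i$. There are at most $w$ such offers, so
$$\mathbb P_i(u_0=v_0)\le\mathbb P_0(E_i)+w/L\le\mathbb P_0(E_i)+\delta/4.$$

Now work under $\mathbb P_0$. If the formula arm stops early, complete its assignment with arbitrary values for chosen variables and fair coins for random ones. Each coin is independent of its past, so this defines a randomized strategy for the stochastic formula. Such a strategy is a mixture of deterministic ones. Every offered clause is satisfied, and therefore $\sum_i\mathbb P_0(E_i)\le(1-\delta)N$. ∎

### A.4 End of the proof

Let $p_0$, $p_1$, and $p_2$ be the probabilities that $|A|=0$, $|A|=1$, and $|A|\ge2$. Since $c\le1/2$,
$$p_1=c(1-c/N)^{N-1}\ge c/2,\qquad p_2\le\binom N2\frac{c^2}{N^2}\le\frac{c^2}2.$$
Define $\theta_0\triangleq p_0/2+p_1\nu$, which is computable in polynomial time.

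*Yes case.* Run the formula arm with a strategy that satisfies all clauses. At the first offer $(i,\ell)$ of each clause $i$, play arm $i$ with label $\ell$. If that arm is alive, end Stage 1 of the formula arm with the same message. In each round of Stage 2, draw the mask and copy it, then draw the point and copy it. The final tokens agree. Draw $X$, forecast $b=X$, and finish the remaining arms arbitrarily.

If $A=\{i\}$, clause $i$ is eventually offered, so $b=X$ and Lemma 1 gives expected payoff $\nu$. If $A=\emptyset$, the expected payoff is $1/2$. Thus $W^\star\ge\theta_0$.

*No case.* For any schedule, Lemmas 2 and 3 give
$$\frac1N\sum_{i=1}^N\mathbb P_i(u_J\ne v_J)\ge\frac{3\delta}4-\frac\delta4=\frac\delta2.$$
Given $|A|=1$, the alive arm is uniform. When $|A|\ge2$, the payoff is at most $1$. By Lemma 1 and $\gamma\delta=4c$,
$$W^\star\le\frac{p_0}2+p_1\Big(\nu-\frac{\gamma\delta}2\Big)+p_2\le\theta_0-c^2+\frac{c^2}2=\theta_0-\frac{c^2}2.$$

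Finally, set $\beta\triangleq1-c^2/(4D)$. Proposition 1 gives $W^\star-c^2/4\le V^\star\le W^\star$. The theorem follows with $\varepsilon\triangleq c^2/8$ and $\theta\triangleq\theta_0-3\varepsilon$. Since values are at most $1$, a $(1-\varepsilon)$-approximation has additive error at most $\varepsilon$ and separates the two cases. ∎

## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For the lower bound, run an optimal schedule, which takes at most $D$ steps, and then play the best arm forever.

For the upper bound, fix a policy and a time $t$. Simulate the policy through time $t$, skipping its plays of terminal arms, and then finish all arms. This is a schedule whose maximum prize is at least $r_t$. Hence $\mathbb Er_t\le W^\star$ for every $t$. ∎

*Proof of Proposition 2.* For $\lambda\ge0$, let $g_i(x)$ be the maximum of $\eta\,\mathbb E\sum_{t<\tau}\beta^t(r_t-\lambda)$ over policies and stopping times $\tau\ge0$ for arm $i$ alone, started at $x$. It is the smallest nonnegative function satisfying
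$$g_i(x)\ge\eta\big(r(x,u)-\lambda\big)+\beta\,\mathbb E[g_i(x')\mid x,u]\quad\text{for all states }x\text{ and actions }u.\tag{2}$$
Let $g_i$ also denote its value at the initial state, and put $G(\lambda)\triangleq\sum_ig_i$.

Under any policy for the superprocess, let $x_{i,t}$ be the state of arm $i$ at time $t$. The process
$$\beta^tg_i(x_{i,t})+\eta\sum_{t'<t}\beta^{t'}(r_{t'}-\lambda)\,\mathbb I\{\text{arm }i\text{ is played at }t'\}$$
is a bounded supermartingale. This uses (2) when arm $i$ is played and $g_i\ge0$ otherwise. Summing over $i$ gives $V^\star\le\lambda+G(\lambda)$.

The function $G$ is continuous and nonincreasing, with $G(0)\ge0=G(1)$. Its fixed point $\lambda$ is found by a linear program: minimize $\lambda$ subject to (2), $g_i(\cdot)\ge0$, and $\sum_ig_i\le\lambda$. At this point $V^\star\le2\lambda$.

Run the arms one after another, each with its optimal policy and stopping time $\tau_i$, and then continue arbitrarily. Put $d_i\triangleq\mathbb E\beta^{\tau_i}$ and $d\triangleq\prod_id_i$. By independence, the value is at least
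$$\sum_i\Big(\prod_{j<i}d_j\Big)\big(g_i+\lambda(1-d_i)\big)\ge d\,G(\lambda)+(1-d)\lambda=\lambda.\qquad∎$$

## C Proof of Theorem 2

Take an instance from Theorem 1. Choose $K$ polynomial in its size so that $R_K^{1-\varepsilon}\le\varepsilon K/2$, and let $\bar G\triangleq\frac1K\sum_kG_k$.

If $V^\star\ge\theta+\varepsilon$, then $\mathbb E\bar G\ge V^\star-3\varepsilon/2\ge\theta-\varepsilon/2$. If $V^\star\le\theta-\varepsilon$, then $\mathbb E\bar G\le\theta-\varepsilon$.

Episode lengths are geometric with parameter $\eta$, so $\mathbb EG_k^2\le2$, and hence $\mathbb E\bar G^2\le2$. By Chebyshev's inequality, $O(\varepsilon^{-2})$ independent simulations of the agent distinguish the two cases with probability at least $9/10$. They take polynomial time in expectation. Stopping them after ten times that bound gives a BPP algorithm for a PSPACE-hard problem. ∎

## D Proof of Theorem 3

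We reduce from Exact Cover (Karp, 1972), which asks whether some of the sets $C_1,\dots,C_n\subseteq[k]$ partition $[k]$. Add the set $C_0\triangleq[k]$. For $z\in\{0,1\}^{\{0,\dots,n\}}$ and $e\in[k]$, define
$$R_e(z)\triangleq|\{i:z_i=1,\ e\in C_i\}|-1.$$
The equation $R(z)=0$ always has the solution $(1,0,\dots,0)$. It has a solution with $z_0=0$ exactly in the Yes case.

### D.1 The instance

Set
$$a\triangleq4k(n+1),\quad T\triangleq400(n+2)ka,\quad\eta\triangleq\frac1{2aT},\quad\xi\triangleq\beta^T,\quad h\triangleq(n+2)\eta.$$
For $j\in[2k]$, let $a_j\triangleq2j(n+1)-(-1)^j\le a$. Define reward levels by $\lambda_{2k+1}\triangleq0$ and
$$\lambda_j-\lambda_{j+1}\triangleq\frac{\xi^{-a_j}}{16k}.$$
These are rationals of polynomial length. Since $\xi^a\ge1-aT\eta=1/2$, we have $\lambda_1\le1/4$.

Each arm $i\in\{0,\dots,n\}$ has a *start state* of reward $0$ and two deterministic chains, indexed by $z_i\in\{0,1\}$. Both chains end in an absorbing state of reward $0$. Chain $z_i$ pays the levels $\lambda_j$ in decreasing order. Its number of steps at level at least $\lambda_j$ is
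$$T\big(2j-(-1)^jz_i\,\mathbb I\{\lceil j/2\rceil\in C_i\}\big),$$
which is nondecreasing in $j$. In addition, chain $0$ of arm $0$ begins with $8(n+2)$ *bonus steps* of reward $1$. A further *reference arm* pays $1/3$ once and then $0$ forever.

These parameters are the estimates $\hat r,\hat Q$. The transition rows of the start states are arbitrary and have radius $2$, so a start state may jump anywhere in its arm. For now, all other radii are zero.

### D.2 Values of plays

Merge the chains selected by $z$ in decreasing order, leaving out the start, bonus, and reference steps. The number of steps at level at least $\lambda_j$ is $T(a_j+R_e(z))$ for $j=2e-1$, and $T(a_j-R_e(z))$ for $j=2e$. The first $t$ steps of a sequence have total weight $1-\beta^t$. Summing over levels, the merged sequence has value
$$S(z)=\lambda_1-\frac1{16k}\sum_{e=1}^k\big(\xi^{R_e(z)}+\xi^{-R_e(z)}\big).$$
If $R(z)=0$, this equals $S_0\triangleq\lambda_1-1/8$. Otherwise, using $2\cosh x\ge2+x^2$ and $-\log\xi\ge1/(2a)$,
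$$S(z)\le S_0-\frac1{64ka^2}\le S_0-11h.$$

A *play* is any trajectory obtained by choosing both the arms and the jumps from the start states. Let $U$ be the supremum of the values of plays. Deleting steps of reward zero never lowers a value, so self-loops at start states do not help. Hence some model in $\mathbb M$ with deterministic rows has optimal value $U$.

We use two elementary observations. A play is worth at most the decreasing arrangement of any superset of its rewards. Prepending one step changes a value by at most $\eta$. They give the following bounds.

1. A play with no bonus step has value at most $S_0+h$.
2. In the No case, a play with a bonus step has value at most $S_0-11h+9h=S_0-2h$. Indeed, its rewards come from the reference arm and from chains with $z_0=0$, and so $R(z)\ne0$.
3. We always have $U\ge S_0-h$. Play the start states first, then merge the chains of the solution $(1,0,\dots,0)$.
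4. In the Yes case, $U\ge S_0+2h$. Use a solution with $z_0=0$. Placing the bonus steps before the merged chains gains $(1-\beta^{8(n+2)})(1-S_0)\ge4h\cdot\frac34$, and the start states cost at most $h$.

### D.3 The first arm

Call arm $0$ *correct* in the Yes case, and the reference arm *correct* in the No case.

**Lemma 4.** *A play that does not begin with the correct arm has value at most $U-\eta^2/12$.*

*Proof.* In the Yes case, bounds 1 and 4 settle plays with no bonus step. Otherwise, let arm $0$ leave its start state at time $s\ge1$ and take its first bonus step at time $t>s$. Move these two steps to the front.

To compare values, subtract $1/3$ from every reward. All other steps before time $t$ now have nonpositive rewards, so delaying them does not hurt. The two moved steps contributed
$$\frac\eta3(2\beta^t-\beta^s)\le\frac{\eta\beta}3(2\beta-1),$$
and now contribute $\eta(2\beta-1)/3$. The gain is at least $\eta^2(2\beta-1)/3\ge\eta^2/12$. Restore the original rewards and delete any self-loops at the start state of arm $0$. The result is a valid play of at least this value.

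In the No case, bounds 2 and 3 settle plays with a bonus step. In any other play, all rewards except that of the reference step are at most $1/4$. Subtract $1/4$ from every reward and move the reference step to the front, inserting it if it is absent. The delayed steps do not hurt, and the reference step gains at least $\eta(1-\beta)/12$. ∎

In every model of $\mathbb M$, the value of a policy is an average over plays that begin with its first arm. By Lemma 4, an optimistic policy begins with the correct arm, which decides the Exact Cover instance.

### D.4 The radii of MB-UCRL2

Now let the start rows have radius at least $2$, and let all other radii be at most $\zeta\triangleq\eta^3/100$. Given $M\in\mathbb M$, reset everything except its start rows to the estimates. Under a fixed policy, the two models can be coupled to agree up to time $t$ except with probability $t\zeta$. Their values differ by at most
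$$\zeta+\eta\sum_{t\geq0}\beta^tt\zeta\le\frac{2\zeta}\eta=\frac{\eta^2}{50}.$$
This is less than the margin in Lemma 4, while the optimistic value is still at least $U$. The conclusion is therefore unchanged.

With $n'=n+2$ arms of $S$ states each, $K$ episodes, current time $t$, and visit counts $N(x)\ge1$, MB-UCRL2 uses
$$b^r(x)=\sqrt{\frac{\log(2Sn'Kt)}{2N(x)}},\qquad b^Q(x)=\sqrt{\frac{2\log(Sn'K2^St)}{N(x)}}.$$
Pad every arm to $S$ states with absorbing states of reward $0$, and take $K$ and $t$ polynomial in $S$. Set $N(x)=\lfloor S/3\rfloor$ at start states and $N(x)=S^2$ elsewhere. The start rows have radius at least $\sqrt{6\log2}>2$. All other radii are $O(\sqrt{\log S/S})$, which is at most $\zeta$ for a polynomially large $S$. ∎
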